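\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Optimal rates for the jump activity index under random sampling, with and without time stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
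A pure-jump semimartingale driven by a $\beta$-stable process is observed at about $n$ random times. Theopold and Vetter proved a central limit theorem for an estimator of $\beta$ whose rate is slower than $n^{1/3}$. Under their assumptions we obtain asymptotic normality at rate $n^{1/2-\eps}$ for an estimator which does not use the observation times at all. Its rate is minimax optimal among all such estimators: it is $n^{(q-1)/(2q-1)}$ if the durations have $q>1$ moments and, for $\beta\ge4/3$ or zero drift, $\sqrt n/\log n$ if they have exponential tails. If the times are recorded, one further step gives a central limit theorem at rate $\sqrt n$.
\end{abstract}

\section{Introduction}

The activity of the small jumps of a semimartingale has been studied intensively since \cite{AJ09}. In the presence of a Brownian component it can only be estimated slowly, see \cite{Bull16} and \cite{Mies20}. For pure-jump processes observed at $n$ equidistant times the rate $\sqrt n$ is available, through power and multipower variations (\citealp{TT11}; \citealp{Tod13}; \citealp{Kol22}) or empirical characteristic functions \citep{Tod15}. This rate is optimal already for stable L\'evy processes \citep{BM18}.

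Less is known when the observations arrive at random times. Limit theory for Brownian semimartingales under such schemes can be found in \cite{HJY11} and Chapter 14 of \cite{JP12}, and \cite{JT18} estimate the jump activity from irregular and noisy data. A further difficulty arises if only the order of the observations is recorded. For parametric diffusions the cost of this was quantified by \cite{AM03}. Unrecorded times amount to an unknown time change, and for time-changed L\'evy processes observed at low frequency the jump activity was studied by \cite{BP13}.

We consider the process
\begin{equation}\label{model}
X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_{s-}\,dS_s+Y_t,
\end{equation}
where $S$ is symmetric $\beta$-stable, $1<\beta<2$, and $Y$ collects jumps of lower activity. The durations between observations are $n^{-1}$ times independent copies of a variable $\phi$, modulated by a process $\lambda$. The closest earlier work is \cite{TV22}, whose Theorem 3.5 is, to our knowledge, the best published result in this model. They rescale each increment by its duration, assume that $\phi$ has moments of every order above $-2$, and prove asymptotic normality at rate $n^{(1-\varrho\beta)/2}$ for a tuning parameter $\varrho>1/(3\beta)$. This is always slower than $n^{1/3}$.

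We obtain faster rates from less data and under weaker assumptions. Our estimator is a function of the observed values of $X$ alone, and its limiting variance depends only on $\beta$. Under the assumptions of \cite{TV22} it is asymptotically normal at rate $n^{1/2-\eps}$ for any prescribed $\eps>0$. More precisely, it attains the following rates, which we show to be minimax optimal when the times are not recorded.
\begin{center}
\begin{tabular}{ll}
\hline
Durations & Optimal rate without time stamps\\ \hline
$\E[\phi^q]<\infty$, $q>1$ & $n^{(q-1)/(2q-1)}$\\
$\E[\exp(c\phi^\gamma)]<\infty$ & $n^{1/2}(\log n)^{-(1+1/\gamma)/2}$\\
$\phi$ bounded & $n^{1/2}(\log n)^{-1/2}$\\ \hline
\end{tabular}
\end{center}
The first line and all lower bounds hold for every $\beta\in(1,2)$. The upper bounds in the last two lines need $\beta\ge4/3$ or zero drift. Thus the rate $\sqrt n$ is out of reach without time stamps. With them, we prove a central limit theorem at rate $\sqrt n$, again under the assumptions of \cite{TV22}.

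From \cite{TV22} we take the idea of using the empirical characteristic function at frequencies that are small relative to the typical increment. Their rate is limited by the second term of its expansion. We remove all higher powers of the stable exponent at once: a change of frequency makes the stable characteristic function Gaussian, and we then integrate against a kernel of infinite order, of the kind used in density estimation \citep{PR99}. The drift is handled by Richardson extrapolation, which is related to the cancellation across time scales in \cite{Bull16}. The lower bounds combine Le Cam's two-point method, subordination of stable laws \citep[Section 1.3]{ST94} and interpolation in complex time; see \cite{PW19} for complex-analytic lower bounds in other mixture problems. The polynomial rate has the same form as that of \cite{HW84} for a tail index.

Section \ref{sec:setting} contains the assumptions, Section \ref{sec:results} the estimators and theorems, and Section \ref{sec:proofs} the proofs.

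\section{Setting}\label{sec:setting}

All processes live on a filtered space $(\Omega,\F,(\F_t)_{t\ge0},\P)$ satisfying the usual conditions. We begin with the components of \eqref{model}.

\begin{condition}\label{condX}
(a) $S$ is an $(\F_t)$-L\'evy process with $\E[e^{iuS_t}]=e^{-t|u|^\beta}$ for some $\beta\in(1,2)$.

(b) $Y_t=\sum_{s\le t}\Delta Y_s$ is adapted, and $\sum_{s\le1}|\Delta Y_s|^{\beta/2}<\infty$ almost surely.

(c) There are stopping times $E_p\uparrow\infty$ such that on $[0,E_p)$ the processes $\alpha$ and $\sigma$ agree with c\`adl\`ag adapted processes which, for some constant $R=R_p>1$, satisfy
\begin{equation}\label{bounds}
|\alpha|\le R,\qquad R^{-1}\le|\sigma|\le R,\qquad
\E\big[|\alpha_{\tau+s}-\alpha_\tau|^2+|\sigma_{\tau+s}-\sigma_\tau|^2\,\big|\,\F_\tau\big]\le Rs
\end{equation}
for all $s\ge0$ and all finite stopping times $\tau$.
\end{condition}

The L\'evy measure of $S$ is $F(dy)=\pi^{-1}\Gamma(1+\beta)\sin(\pi\beta/2)|y|^{-1-\beta}dy$. We write $\widetilde\mu$ for the compensated jump measure of $S$ and put $\vartheta_s=|\sigma_s|^\beta$.

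For each $n$ the process is observed at those of the finite stopping times $0=\tau_0<\tau_1<\dots\uparrow\infty$ which lie in $[0,1]$. Suppressing $n$, we set
\[
h_i=\tau_i-\tau_{i-1},\qquad I_i=(\tau_{i-1},\tau_i],\qquad \Delta_iX=X_{\tau_i}-X_{\tau_{i-1}},\qquad N=\max\{i:\tau_i\le1\}.
\]
The scheme is called \emph{predictable} if every $h_i$ is $\F_{\tau_{i-1}}$-measurable. Our first theorem applies to general predictable schemes. Explicit rates are given for the following ones.

\begin{condition}\label{condT}
We have $h_1=\phi_1/n$ and $h_i=\phi_i\lambda_{\tau_{i-2}}/n$ for $i\ge2$. The process $\lambda$ is positive and satisfies the same requirements as $\sigma$. The $\phi_i=\phi_i^n$, $i\ge1$, are independent $\F_0$-measurable copies of a variable $\phi>0$ with $\E[\phi]=1$.
\end{condition}

The tail of $\phi$ is described by one of the following classes, with a constant $B>1$. To each class we attach a sequence $T_n$:
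\begin{align*}
(\mathrm P_q)&:\quad \E[(\phi/B)^q]\le1, & T_n&=n^{1/(2q-1)}, & 1&<q<\infty,\\
(\mathrm E_\gamma)&:\quad \E[\exp((\phi/B)^\gamma)]\le e, & T_n&=(\log n)^{1+1/\gamma}, & 0&<\gamma\le\infty.
\end{align*}
Here $(\mathrm E_\infty)$ means $\phi\le B$. Our last condition is needed only when time stamps are used.

\begin{condition}\label{condS}
(a) Each localised version of $\sigma$ is the sum of an adapted Lipschitz process and a martingale with Lipschitz angle bracket, the Lipschitz constants being deterministic.

(b) The jump measure of $Y$ has a compensator $ds\,\nu_s(dy)$, and $\int(|y|^{\beta'}\wedge1)\nu_s(dy)$ is locally bounded for some $\beta'\in(0,\beta/2)$.

(c) $\E[\phi^2+\phi^{-r}]<\infty$ for some $r>0$.
\end{condition}

\begin{remark}
The assumptions of Theorem 3.5 in \cite{TV22} imply all three conditions, with $n=\Delta_n^{-1}$, as well as $(\mathrm P_q)$ for every $q$ and a suitable $B$. By their decomposition (3.1), their driving L\'evy process is a multiple of $S$, plus a linear drift, plus jumps of activity below $\beta/2$. The last two parts can be moved into $\alpha$ and $Y$. Their $\alpha$, $\sigma$ and $\lambda$ are It\^o semimartingales with locally bounded characteristics, so \eqref{bounds} and Condition \ref{condS}(a) follow by the usual localisation \citep[Lemma 4.4.9]{JP12}. Their $\phi_i^n$ are independent of all processes and may therefore be added to $\F_0$. Exponential durations, which they have to exclude, are covered here.
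\end{remark}

\section{Results}\label{sec:results}

Our starting point is the identity $\E[\cos(v^{2/\beta}S_t)]=e^{-tv^2}$ for $v>0$. Fix a smooth function $\chi\ge0$, supported in $[1,2]$ and not identically zero, and let $K(v)=\int\chi(z)\cos(vz)\,dz$. This is a Schwartz function with $\int_0^\infty K(v)\,dv=0$ and
\begin{equation}\label{gauss}
\int_0^\infty e^{-tv^2}K(v)\,dv=\frac12\sqrt{\frac\pi t}\int\chi(z)e^{-z^2/(4t)}\,dz=O\big(e^{-1/(8t)}\big).
\end{equation}
For $b=\beta$ the variable $\int_0^\infty(1-\cos(v^{2/b}S_t))K(v)\,dv$ therefore has an exponentially small mean as $t\to0$. For any other $b\in[1,2]$ its mean turns out to be of exact order $t$. This yields an estimating equation in which $t$ has to be small but need not be known.

A drift adds terms with exponents $j\beta+2l$ to the expansion of the characteristic function. To cancel them, fix an integer $m\ge2$ and define coefficients $q_r(b)$ by
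\[
Q_b(z)=\prod_{j\ge0,\ l\ge1,\ j+2l<m}\big(1-2^{-jb-2l}z\big)=\sum_rq_r(b)z^r,
\]
so that $Q_b=1$ for $m=2$. For $b\in[1,2]$ we set
\[
g_b(y)=\sum_rq_r(b)\int_0^\infty\big(1-\cos(2^rv^{2/b}y)\big)K(v)\,dv.
\]
The frequency is chosen from the data. Given $k_n\to\infty$, let $\widehat u_n$ be the positive solution of
\begin{equation}\label{uhat}
\sum_{i=1}^N\frac{(u\Delta_iX)^2}{1+(u\Delta_iX)^2}=k_n,
\end{equation}
with $\widehat u_n=1$ if there is none. The estimator $\widehat\beta_n$ is the smallest minimiser over $[1,2]$ of $|\Psi_n|$, where
\[
\Psi_n(b)=\sum_{i=1}^Ng_b(\widehat u_n\Delta_iX).
\]
The observation times appear nowhere in this definition. They enter the assumptions through
\begin{align*}
\eta_n&=1-\sum_{i=1}^Nh_i(1-k_nh_i)^+,\\
\B_n(c)&=\frac1{\sqrt{k_n}}\sum_{i=1}^N\Big(e^{-c/(k_nh_i)}+k_n^{2/\beta-2}(k_nh_i\wedge1)^m\Big),
\end{align*}
where the second summand in $\B_n(c)$ is dropped if $\alpha\equiv0$.

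\begin{theorem}\label{thm:general}
Assume Condition \ref{condX} and a predictable scheme. If $\eta_n\pn0$ and $\B_n(c)\pn0$ for every $c>0$, then, stably in law,
\begin{equation}\label{clt}
\sqrt{k_n}\,(\widehat\beta_n-\beta)\tols\sqrt{V(\beta)}\,\mathcal N,
\end{equation}
where $\mathcal N$ is standard normal and independent of $\F$, and
\[
V(\beta)=\frac{\Gamma(1+\beta)}{D(\beta)^2}\int g_\beta^2\,dF,\qquad
D(\beta)=\frac{2\pi}\beta\,Q_\beta(2^\beta)\int\chi(z)z^{-3}\,dz .
\]
\end{theorem}

The next two theorems are our main results. The first one shows how large $k_n$ may be.

\begin{theorem}\label{thm:clt}
Assume Conditions \ref{condX} and \ref{condT}, and either
\begin{itemize}
\item[(i)] $(\mathrm P_q)$ with $q\le m$, or
\item[(ii)] $(\mathrm E_\gamma)$, together with $\beta\ge4/3$ or $\alpha\equiv0$.
\end{itemize}
Then \eqref{clt} holds whenever $k_n\to\infty$ and $k_n=o(n/T_n)$.
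\end{theorem}

\begin{remark}\label{rem:feasible}
Under the assumptions of \cite{TV22}, the choice $k_n=n^{1-2\eps}$ with $1/(2m-1)<2\eps<1$ gives the rate $n^{1/2-\eps}$ for all $\beta\in(1,2)$. Since $V$ is continuous, $V(\widehat\beta_n)$ estimates the variance consistently. Moreover, $k_n$ may be replaced, in \eqref{uhat} and in \eqref{clt}, by any random $\widehat k_n$ such that $\widehat k_n/k_n$ has a positive finite limit in probability. An example is $\widehat k_n=N^{1-2\eps}$.
\end{remark}

For the minimax statement, fix a compact interval $\Theta\subset(1,2)$ with non-empty interior, a constant $R>1$ and one of the tail classes. Let $\mathcal P$ consist of all models satisfying Conditions \ref{condX} and \ref{condT} in which $\beta\in\Theta$, the processes $\alpha,\sigma,\lambda$ themselves obey the bounds \eqref{bounds}, $\E[\sum_{s\le1}|\Delta Y_s|^{\beta/2}]\le R$, and $\phi$ belongs to the tail class. Under $(\mathrm P_q)$ we choose $m\ge q$. Under $(\mathrm E_\gamma)$ we require $\alpha\equiv0$ whenever $\beta<4/3$.

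\begin{theorem}\label{thm:minimax}
Let $r_n=\sqrt{T_n/n}$. There are constants $c_0,c_1>0$ with the following properties.
\begin{itemize}
\item[(a)] For $k_n=c_0n/T_n$,
\[
\lim_{z\to\infty}\limsup_{n\to\infty}\,\sup_{\P\in\mathcal P}\P\big(|\widehat\beta_n-\beta|>zr_n\big)=0.
\]
\item[(b)] For all estimators $\widetilde\beta_n$ based on $(N,X_{\tau_0},\dots,X_{\tau_N})$,
\[
\liminf_{n\to\infty}\,\sup_{\P\in\mathcal P}\P\big(|\widetilde\beta_n-\beta|\ge c_1r_n\big)\ge\tfrac13 .
\]
This remains true if $\mathcal P$ is restricted to $X=\sigma S$ with constant $\sigma$ and $\lambda$.
\end{itemize}
\end{theorem}

\begin{remark}
One case is not settled up to constants. If $\phi$ has light tails, $\beta<4/3$ and there is a drift, then Theorem \ref{thm:clt}(i) gives every rate $n^{1/2-\eps}$ and the lower bound applies, but we do not know whether it is attained. We also make no claim about optimal variances or finite sample behaviour.
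\end{remark}

Finally we show that the loss against $\sqrt n$ is due only to the missing time stamps. As in \cite{TV22} we remove the drift by differencing rescaled increments, but we standardise each difference:
\[
W_j(b)=\frac1{d_j(b)}\Big(\frac{\Delta_{2j}X}{h_{2j}}-\frac{\Delta_{2j-1}X}{h_{2j-1}}\Big),\qquad
d_j(b)=\big(h_{2j-1}^{1-b}+h_{2j}^{1-b}\big)^{1/b}.
\]
We then compare two time scales, in the spirit of \cite{Tod13}. Let $\psi(y)=e^{-y^2/2}$ and
\[
G_b(y,y')=\psi\big(2^{-1/b}(y+y')\big)-\tfrac12\psi(y)-\tfrac12\psi(y').
\]
Let $\bar\beta_n$ be $\widehat\beta_n$ with $m=2$ and $k_n=n^{3/5}$, rounded to the nearest multiple of $n^{-3/10}$. Define $\check\beta_n$ as the smallest minimiser over $[1,2]$ of $|\Xi_n|$, where
\[
\Xi_n(b)=\sum_{l\le N/4}G_b\big(W_{2l-1}(\bar\beta_n),W_{2l}(\bar\beta_n)\big).
\]
With an independent copy $S'$ of $S$, put $\Phi(t)=\E[\psi(S_t)]$ and $v(t)=\E[G_\beta(S_t,S'_t)^2]$.

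\begin{theorem}\label{thm:stamps}
Under Conditions \ref{condX}--\ref{condS},
\[
\sqrt n\,(\check\beta_n-\beta)\tols\frac{2\beta}{\log2}\,
\frac{\big(\int_0^1v(\vartheta_s)\lambda_s^{-1}ds\big)^{1/2}}{\int_0^1\vartheta_s|\Phi'(\vartheta_s)|\lambda_s^{-1}ds}\;\mathcal N .
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Localisation and auxiliary results}

Replacing $\alpha$, $\sigma$ and, where it occurs, $\lambda$ by their localised versions leaves the data unchanged on $\{E_p>1\}$. In Theorem \ref{thm:general} the sampling times are simply kept. Since $\P(E_p>1)\to1$, we assume from now on that \eqref{bounds} holds. By right-continuity and Fatou's lemma it extends to $\F_\tau$-measurable $s$. The letters $C$ and $c$ denote positive constants, which can be chosen uniformly for $\beta\in\Theta$. We write $k=k_n\ge1$.

Define $w_b$ on $(0,\infty)$ by the change of variables
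\[
\int_0^\infty f(x)w_b(x)\,dx=\sum_rq_r(b)\int_0^\infty f(2^rv^{2/b})K(v)\,dv,
\]
so that $g_b(y)=\int_0^\infty(1-\cos xy)w_b(x)\,dx$ and $|g_b(y)|\le C(y^2\wedge1)$. Put $w_{b,\rho}(x)=\rho^{-1}w_b(x/\rho)$. This is a finite linear combination of dilations of $x^{b/2-1}K(x^{b/2})$. Hence, for $b\in[1,2]$ and $\rho$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{envelope}
|w_{b,\rho}(x)|+|\partial_bw_{b,\rho}(x)|+|\partial_\rho w_{b,\rho}(x)|+\rho^{-1}e^{-x/\rho}\le Cx^{-3/4}(1+x)^{-5}.
\end{equation}
Accordingly we use the norm $\|f\|_*=\int_0^\infty|f(x)|x^{-3/4}(1+x)^{-5}dx$, for which $\|(1+x)^4\|_*<\infty$.

\begin{lemma}\label{lem:kernel}
(a) The function $\mathcal M(b)=\int_0^\infty x^\beta w_b(x)\,dx$ vanishes in $[1,2]$ only at $b=\beta$, and $\mathcal M'(\beta)=-D(\beta)<0$.

(b) For all $t>0$ and $\epsilon\in\R$,
\[
\Big|\int_0^\infty\big(1-e^{-tx^\beta}\cos\epsilon x\big)w_\beta(x)\,dx\Big|\le Ce^{-c/t}+C\epsilon^2(t+|\epsilon|)^{m-2}.
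\]
\end{lemma}

\begin{proof}
Let $\delta\downarrow0$ in $\int_0^\infty v^pe^{-\delta v}\cos(vz)\,dv=\Gamma(1+p)\operatorname{Re}(\delta-iz)^{-1-p}$, after integrating against $\chi$. For $s\ge0$ and $p=2s/b$ this gives
\begin{equation}\label{mellin}
\int_0^\infty x^sw_b(x)\,dx=-Q_b(2^s)\,\Gamma(1+p)\sin(\pi p/2)\int\chi(z)z^{-1-p}\,dz .
\end{equation}
For $s=\beta$ we have $Q_b(2^\beta)>0$, because $\beta<2$, and $p\in(1,4)$. The only zero of the sine in this range is $p=2$. Differentiating there proves (a).

For $\epsilon=0$, part (b) follows from \eqref{gauss}. It remains to bound the integral of $e^{-tx^\beta}(1-\cos\epsilon x)$ against $w_\beta$. The function $e^{-a}(1-\cos y)/y^2$ is even in $y$ and has bounded derivatives of every order on $[0,\infty)\times\R$. By Taylor's formula, $e^{-a}(1-\cos y)$ is thus a linear combination of monomials $a^jy^{2l}$ with $l\ge1$ and $j+2l<m$, up to an error of at most $Cy^2(a+|y|)^{m-2}$. Insert $a=tx^\beta$ and $y=\epsilon x$. The monomials integrate to zero by \eqref{mellin}, since $Q_\beta(2^{j\beta+2l})=0$.
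\end{proof}

\begin{lemma}\label{lem:stable}
(a) For a predictable process $H$ and a stopping time $\tau$,
\[
\E\Big[\Big|\int_\tau^\infty H\,dS\Big|\,\Big|\,\F_\tau\Big]\le C\,\E\Big[\int_\tau^\infty|H_s|^\beta ds\,\Big|\,\F_\tau\Big]^{1/\beta}.
\]
Now fix $t_0\ge1$ and let $\delta_n(s,y)$ be predictable, with $\delta_n(s,0)=0$, $|\delta_n|\le\eps_n$ for constants $\eps_n\to0$, and $\sup_n\E[\int_0^{t_0}\!\int\delta_n^2\,dF\,ds]<\infty$.

(b) For every square integrable martingale $M$, $\E[\sum_{s\le t_0}|\delta_n(s,\Delta S_s)\Delta M_s|]\to0$.

(c) If $\int_0^t\!\int\delta_n^2\,dF\,ds\pn\Sigma_t$ for all $t\le1$ and a continuous process $\Sigma$, then $\int_0^1\!\int\delta_n\,d\widetilde\mu\tols\sqrt{\Sigma_1}\,\mathcal N$.
\end{lemma}

\begin{proof}
(a) Let $a^\beta$ be the conditional expectation on the right. Split $\int\!\int H_sy\,\widetilde\mu(ds,dy)$ according to whether $|H_sy|\le a$ or not. The first part has conditional second moment $Ca^{2-\beta}a^\beta$. The second has conditional first absolute moment at most $Ca^{1-\beta}a^\beta$.

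(b) Split the sum at $|\Delta S_s|=\eps$. By the Cauchy--Schwarz inequality its expectation is at most
\[
C\eps_nF(|y|>\eps)^{1/2}+C\,\E\Big[\sum_{s\le t_0}(\Delta M_s)^21_{\{0<|\Delta S_s|\le\eps\}}\Big]^{1/2}.
\]
Let $n\to\infty$ and then $\eps\to0$.

(c) We use the following case of Theorem IX.7.3 in \cite{JS03}. Let $Z^n$ be square integrable martingales starting at zero whose jumps tend to zero uniformly. If $\langle Z^n\rangle_t\pn\Sigma_t$ and $\langle Z^n,M\rangle_t\pn0$ for all $t\le1$ and all bounded martingales $M$, then $Z^n_1\tols\sqrt{\Sigma_1}\,\mathcal N$. In our case $\langle Z^n,M\rangle$ is the compensator of $\sum\delta_n(s,\Delta S_s)\Delta M_s$, so it tends to zero by (b).
\end{proof}

\subsection{Decomposing the empirical characteristic function}

Let $u_n=k^{1/\beta}$ and $\I=\{i\le N:kh_i\le1\}$. Write $\E_{i-1}$ for the conditional expectation given $\F_{\tau_{i-1}}$, and note that $\{i\in\I\}\in\F_{\tau_{i-1}}$. The definition of $\eta_n\in[0,1]$ and Jensen's inequality give
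\begin{equation}\label{eta}
1-\sum_{i\in\I}h_i\le\eta_n,\qquad \sum_{i\in\I}h_i(kh_i)^r\le\eta_n^r\quad\text{for }0<r\le1.
\end{equation}
Let $\alpha_i$ and $\sigma_i$ be the values of $\alpha$ and $\sigma$ at time $\tau_{i-1}$. For $x>0$ we decompose
\[
\Lambda_n(x):=\sum_{i=1}^N\big(1-\cos(u_nx\Delta_iX)\big)=\bar\Lambda_n(x)+Z_n(x)+\mathcal R_n(x),
\]
where
\begin{align*}
\bar\Lambda_n(x)&=\sum_{i\in\I}\big(1-e^{-kh_i|\sigma_ix|^\beta}\cos(u_nh_i\alpha_ix)\big),\\
Z_n(x)&=\int_0^1\!\!\int\big(1-\cos(u_nx\sigma_{s-}y)\big)\,\widetilde\mu(ds,dy).
\end{align*}
The first term carries the signal and the bias. The second drives the limit law and does not involve the sampling scheme. Put $\mathcal A=\int_0^1\vartheta_s\,ds$ and
\[
y_n=k^{-1/2}\sum_{s\le1}(|u_n\Delta Y_s|\wedge1)\le\sum_{s\le1}|\Delta Y_s|^{\beta/2}.
\]
By dominated convergence, $y_n\to0$ almost surely.

\begin{lemma}\label{lem:decomp}
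There is an $r>0$ such that, with $e_n=(\E[\eta_n]+k^{-1})^r$,
\begin{itemize}
\item[(a)] $\E\|k^{-1}\bar\Lambda_n(x)-\mathcal Ax^\beta\|_*\le Ce_n$ and $\E\|Z_n\|_*\le C\sqrt k$;
\item[(b)] $k^{-1/2}\|\mathcal R_n\|_*\le C(\B_n(1)+y_n+e_n')$, where $e_n'\ge0$ and $\E[e'_n]\le e_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As $u_n\le k$, the $i$th term of $\bar\Lambda_n(x)$ differs from $kh_i|\sigma_ix|^\beta$ by at most $C(1+x)^4(kh_i)^2$. By \eqref{bounds} and \eqref{eta}, $\E|\sum_\I h_i|\sigma_i|^\beta-\mathcal A|\le C(\E[\eta_n]+k^{-1/2})$. The first claim follows, using \eqref{eta} once more. The second follows from $\E[Z_n(x)^2]\le Ckx^\beta$.

(b) For $s\in I_i$ let $\xi_i(s)=\alpha_i(s-\tau_{i-1})+\sigma_i(S_s-S_{\tau_{i-1}})$, and let $\xi_i=\xi_i(\tau_i)$. Write $v=u_nx$.

\emph{Step 1: freezing the coefficients.} At most $e\sqrt k\,\B_n(1)$ indices $i\le N$ lie outside $\I$. With $\varrho_i=\Delta_iX-\Delta_iY-\xi_i$ we therefore have
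\[
\Big|\Lambda_n(x)-\sum_\I(1-\cos v\xi_i)\Big|\le C(1+x)\Big(\sqrt k\,\B_n(1)+\sqrt k\,y_n+u_n\sum_\I|\varrho_i|\Big).
\]
Lemma \ref{lem:stable}(a) and \eqref{bounds} give, for $i\in\I$,
\[
u_n\E_{i-1}|\varrho_i|\le Cu_nh_i^{1/2+1/\beta}=C\sqrt k\,h_i(kh_i)^{1/\beta-1/2}.
\]
By \eqref{eta}, the expectation of $u_n\sum_\I|\varrho_i|$ is at most $C\sqrt k\,\E[\eta_n]^{1/\beta-1/2}$. Since $\bar\Lambda_n(x)=\sum_\I\E_{i-1}[1-\cos v\xi_i]$, it now suffices to prove
\begin{equation}\label{martapprox}
\E\Big[\Big(\sum_\I\big(\E_{i-1}[\cos v\xi_i]-\cos v\xi_i\big)-Z_n(x)\Big)^2\Big]\le C(1+x)^4k\big(\E[\eta_n]+k^{-1/2}\big).
\end{equation}

\emph{Step 2: from increments to jumps.} By It\^o's formula,
\[
1-\cos v\xi_i=\int_{I_i}\!\int\big(\cos v\xi_i(s-)-\cos(v\xi_i(s-)+v\sigma_iy)\big)\,\widetilde\mu(ds,dy)+D_i,
\]
where $|D_i|\le h_i(|v\sigma_i|^\beta+|v\alpha_i|)\le C(1+x)^2kh_i$. By orthogonality and \eqref{eta}, $\sum_\I(D_i-\E_{i-1}[D_i])$ has second moment at most $C(1+x)^4k\,\E[\eta_n]$. We turn the sum of the stochastic integrals into $Z_n(x)$ by three replacements, using $\int(1-\cos ay)F(dy)=|a|^\beta$ each time.

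First, replace the integrand by $1-\cos(v\sigma_iy)$. We have
\[
\big(\cos a-\cos(a+d)-(1-\cos d)\big)^2\le16(1-\cos a)(1-\cos d)
\]
and $\E_{i-1}[1-\cos v\xi_i(s)]\le C(1+x)^2kh_i$. So the error has second moment at most $C(1+x)^4k\,\E[\eta_n]$. Second, replace $\sigma_i$ by $\sigma_{s-}$. As $(\cos a-\cos a')^2\le2(1-\cos(a-a'))$, the error has second moment at most
\[
2kx^\beta\,\E\Big[\sum_\I\int_{I_i}|\sigma_s-\sigma_i|^\beta ds\Big]\le Cx^\beta k^{1-\beta/2}.
\]
Third, add the integral over $(0,1]\setminus\bigcup_\I I_i$, whose second moment is at most $Cx^\beta k\,\E[\eta_n]$. This proves \eqref{martapprox}.
\end{proof}

\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Theorem \ref{thm:general}}

Lemma \ref{lem:decomp} gives $\|k^{-1}\Lambda_n(x)-\mathcal Ax^\beta\|_*\pn0$. At $u=\rho u_n$ the left side of \eqref{uhat} equals $\int_0^\infty\Lambda_n(x)\rho^{-1}e^{-x/\rho}dx$. By \eqref{envelope} this is $k(\mathcal A\,\Gamma(1+\beta)\rho^\beta+o_\P(1))$, locally uniformly in $\rho$. It is also increasing in $\rho$, so
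\[
\widehat\rho:=\widehat u_n/u_n\pn\rho_0:=\big(\mathcal A\,\Gamma(1+\beta)\big)^{-1/\beta}.
\]
Since $R^{-2}\le\mathcal A\le R^2$, we may work on an event on which $\widehat\rho$ lies in a fixed compact subset of $(0,\infty)$.

Now $\Psi_n(b)=\int\Lambda_nw_{b,\widehat\rho}\,dx$, so \eqref{envelope} shows that $k^{-1}\Psi_n$ converges in probability in $C^1[1,2]$ to $\mathcal M/\Gamma(1+\beta)$. By Lemma \ref{lem:kernel}(a), $\widehat\beta_n$ is consistent and is a zero of $\Psi_n$ with probability tending to one. The mean value theorem yields
\begin{equation}\label{linear}
\sqrt k\,(\widehat\beta_n-\beta)=\Big(\frac{\Gamma(1+\beta)}{D(\beta)}+o_\P(1)\Big)\frac{\Psi_n(\beta)}{\sqrt k}.
\end{equation}
Apply Lemma \ref{lem:kernel}(b) to each term of $\bar\Lambda_n$, with $t=kh_i|\widehat\rho\sigma_i|^\beta$ and $\epsilon=\widehat\rho u_nh_i\alpha_i$. Here $t+|\epsilon|\le Ckh_i$ and $\epsilon^2\le Ck^{2/\beta-2}(kh_i)^2$. Together with Lemma \ref{lem:decomp}(b) we obtain, for a constant $c_*\in(0,1]$,
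\begin{equation}\label{key}
\big|k^{-1/2}\Psi_n(\beta)-\zeta_n(\widehat\rho)\big|\le C\big(\B_n(c_*)+y_n+e'_n\big),
\end{equation}
where
\[
\zeta_n(\rho)=k^{-1/2}\int_0^\infty Z_nw_{\beta,\rho}\,dx=k^{-1/2}\int_0^1\!\!\int g_\beta(\rho u_n\sigma_{s-}y)\,\widetilde\mu(ds,dy).
\]
The right side of \eqref{key} tends to zero in probability. For fixed $\rho$, the scaling property of $F$ gives
\[
k^{-1}\int_0^t\!\!\int g_\beta(\rho u_n\sigma_sy)^2F(dy)\,ds=\rho^\beta\int_0^t\vartheta_s\,ds\int g_\beta^2\,dF,
\]
so $\zeta_n(\rho)\tols(\rho^\beta\mathcal A\int g_\beta^2dF)^{1/2}\mathcal N$ by Lemma \ref{lem:stable}(c). Because the convergence is stable, it extends to $\F$-measurable $\rho$ taking finitely many values. By \eqref{envelope}, $\zeta_n$ has Lipschitz constant at most $Ck^{-1/2}\|Z_n\|_*=O_\P(1)$ on compact sets. Approximating $\rho_0$ by such simple variables gives
\[
\zeta_n(\widehat\rho)\tols\Big(\frac1{\Gamma(1+\beta)}\int g_\beta^2\,dF\Big)^{1/2}\mathcal N,
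\]
and \eqref{clt} follows from \eqref{linear}.

For Remark \ref{rem:feasible}, let $\widehat k_n/k\pn\kappa$ and restrict to events on which $\kappa$ and $1/\kappa$ are bounded. Then $\rho_0^\beta$, the limit of $k^{-1}\Psi_n$ and the limiting variance of $\zeta_n(\widehat\rho)$ are each multiplied by $\kappa$. These factors cancel in $\widehat k_n^{1/2}(\widehat\beta_n-\beta)$. \qed

\subsubsection{Proof of Theorems \ref{thm:clt} and \ref{thm:minimax}(a)}

Each tail class is uniformly integrable. Hence $\sum_{i\le2Rn}\phi_i>Rn$ with probability tending to one, uniformly over the class. On this event $N+1\le2Rn$, and all expectations below are restricted to it. From $h_i\le R\phi_i/n$ and
\[
\eta_n\le k^{-1}+\sum_{i\le N+1}h_i(kh_i\wedge1)
\]
we get $\E[\eta_n]\le k^{-1}+C\,\E[\phi\,(k\phi/n\wedge1)]\to0$, uniformly over the class.

Under $(\mathrm P_q)$ we use $e^{-c/t}+(t\wedge1)^m\le C_ct^q$ to find
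\[
\E[\B_n(c)]\le C_ck^{-1/2}n(k/n)^q=C_c(kT_n/n)^{q-1/2}.
\]
Under $(\mathrm E_\gamma)$ we have $\P(\phi>B(\log n)^{1/\gamma})\le e/n$. If $\phi_i\le B(\log n)^{1/\gamma}$ and $kT_n/n\le c/(RB)$, then $e^{-c/(kh_i)}\le1/n$. So the first part of $\B_n(c)$ has expectation $O(k^{-1/2})$. The second part is absent if $\alpha\equiv0$, and for $\beta\ge4/3$ it is at most $k^{-1}\sum_{i\le N}(kh_i\wedge1)^2\le\eta_n$. Theorem \ref{thm:clt} now follows from Theorem \ref{thm:general}.

For Theorem \ref{thm:minimax}(a), note that $c_*$ depends only on $R$, $\Theta$ and $m$, and take $c_0=c_*/(RB)$. Uniformly over $\mathcal P$, the variables $\B_n(c_*)$, $y_n$ and $k^{-1/2}\|Z_n\|_*$ are then tight and $e_n\to0$. This is all that was used to derive \eqref{linear} and \eqref{key}. Both hold uniformly, because $\mathcal M(b)/(\beta-b)$ is continuous and positive in $(\beta,b)\in\Theta\times[1,2]$. Thus $\sqrt k(\widehat\beta_n-\beta)$ is uniformly tight. \qed

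\medskip
We also record that, under Condition \ref{condT},
\begin{equation}\label{count}
n^{-1}\#\{i\ge1:\tau_i\le t\}\pn\int_0^t\lambda_s^{-1}ds,\qquad t\le1.
\end{equation}
Indeed, by the law of large numbers the left side is $n^{-1}\sum_{\tau_i\le t}\phi_i+o_\P(1)$. Up to its first term this is the Riemann sum $\sum_{\tau_i\le t}h_i/\lambda_{\tau_{i-2}}$, whose mesh tends to zero in probability.

\subsection{Proof of the lower bound}

Fix $\beta$ in the interior of $\Theta$. For $\operatorname{Re}t>0$ let
\[
f_b(t)(y)=\frac1\pi\int_0^\infty\cos(uy)e^{-tu^b}du,
\]
which for real $t$ is the density of the $b$-stable process at time $t$. Write $f=f_\beta$ and $\|g\|^2=\int|g(y)|^2(1+|y|)^{1+\beta}dy$.

\begin{lemma}\label{lem:density}
(a) With $\kappa=\operatorname{Re}t/|t|$ we have $\|f(t)\|\le C\kappa^{-3}(|t|^{1/2}+|t|^{-1/2})$.

(b) For real $t\ge1/2$ and $b\in[1,\beta]$ we have $\|f_b(t)-f(t)\|\le Ct(\beta-b)$.
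\end{lemma}

\begin{proof}
For $y>0$ write $f_b(t)(y)=(2\pi)^{-1}\sum_\pm\int_0^\infty e^{\pm iuy-tu^b}du$, and rotate the two paths to the rays $\arg u=\pm\kappa/2$. This is allowed because $|\arg t|+b\kappa/2<\pi/2$. The integrals of $e^{\pm iuy}$ along the rays are $\pm i/y$ and cancel, while $|e^{-tu^b}-1|\le|t||u|^b$ there. Combining this with the trivial bound gives
\[
|f(t)(y)|\le C\kappa^{-3}\min\big(|t|^{-1/\beta},|t||y|^{-1-\beta}\big),
\]
and (a) follows by integration. For real $t\ge1/2$ the rotated integrals also give
\[
|\partial_bf_b(t)(y)|\le Ct\int_0^\infty r^b(1+|\log r|)e^{-cr|y|-cr^b}dr.
\]
Since $\|e^{-cr|\cdot|}\|\le C(r^{-1/2}+r^{-1-\beta/2})$ and $b>\beta/2$, Minkowski's inequality proves (b).
\end{proof}

The next lemma shows that a long duration can be imitated by a signed mixture of short ones.

\begin{lemma}\label{lem:interpol}
Let $L\ge1$, $J\in\mathbb N$ and $T=JL$. There are $t_1,\dots,t_J\in[L/2,L]$ and continuous real functions $\ell_j$ such that, for all $s\in(L,T]$,
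\[
\Big\|f(s)-\sum_{j=1}^J\ell_j(s)f(t_j)\Big\|\le C\sqrt T\,(s/T)^2,\qquad\sum_{j=1}^J|\ell_j(s)|\le e^{5J}.
\]
\end{lemma}

\begin{proof}
Put $z=T/s\in[1,J)$, $z_j=J+j$ and $t_j=T/z_j$. The Blaschke product
\[
P(\zeta)=\prod_{j=1}^J\frac{z_j-\zeta}{z_j+\zeta-1}
\]
has modulus one on the line $\operatorname{Re}\zeta=1/2$ and at infinity. Each factor of $P(z)$ lies in $(0,1-z/(3J)]$, so $0<P(z)\le e^{-z/3}$. For fixed $y$, the function $\zeta\mapsto f(T/\zeta)(y)$ is analytic and $O(|\zeta|^2)$ on $\operatorname{Re}\zeta\ge1/2$. The residue theorem gives
\[
f(s)-\sum_j\ell_j(s)f(t_j)=-\frac{z^5P(z)}{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{f(T/\zeta)\,d\zeta}{\zeta^5P(\zeta)(\zeta-z)},\qquad
\ell_j(s)=\frac{z^5P(z)}{z_j^5P'(z_j)(z-z_j)}.
\]
On the line we have $|\zeta-z|\ge|\zeta|$ and, by Lemma \ref{lem:density}(a), $\|f(T/\zeta)\|\le C\sqrt T|\zeta|^4$. The error therefore has norm at most $C\sqrt Tz^5e^{-z/3}\le C\sqrt Tz^{-2}$. Finally, $z_j-z\ge1$ and
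\[
|P'(z_j)|\ge\frac{(j-1)!\,(J-j)!}{(4J)^J}\ge\frac{(J-1)!}{(8J)^J}\ge\frac1{J(8e)^J},
\]
so $\sum_j|\ell_j(s)|\le J^2(8e)^J\le e^{5J}$.
\end{proof}

Fix $s_0\in(1,B)$. Under $(\mathrm P_q)$ let $L=T=T_n$. Under $(\mathrm E_\gamma)$ let $J=\lfloor(\log n)/50\rfloor$ and $T=JL$, where $L=((\log n)/10)^{1/\gamma}$ for $\gamma<\infty$ and $L=s_0$ for $\gamma=\infty$. In all cases $T\asymp T_n$. For $\eps\in(0,1)$ put
\[
\delta=\eps\sqrt{T/n},\qquad a=1-\delta,\qquad\beta_0=a\beta,\qquad\beta_1=\beta .
\]
Note that $\delta\log n\to0$, and hence $T^\delta\to1$. Below, $n$ is large and the constants do not depend on $\eps$.

\begin{lemma}\label{lem:mixtures}
If $\eps$ is small enough, there are probability measures $\Pi_0,\Pi_1$ on $(0,\infty)$ with means $m_0,m_1\to1$ and the following properties. Rescaled to mean one, both belong to the tail class, and the densities $p_\iota=\int f_{\beta_\iota}(t)\,\Pi_\iota(dt)$ satisfy
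\[
\int(\sqrt{p_0}-\sqrt{p_1})^2\,dy\le C\eps^2/n .
\]
\end{lemma}

\begin{proof}
Let $A$ be positive stable with $\E[e^{-xA}]=e^{-x^a}$. Then $f_{\beta_0}(1)=\E[f(A)]$, and $A\pn1$. Moreover,
\[
\operatorname{Var}(e^{-xA})=e^{-2^ax^a}-e^{-2x^a}\le2\delta x^a .
\]
On $\{A>s\}$ we have $e^{-A/s}<e^{-1}$, whereas $\E[e^{-A/s}]=e^{-s^{-a}}$. Chebyshev's inequality therefore gives
\begin{equation}\label{tailA}
\P(A>s)\le C\delta s^{-a},\qquad s\ge s_0 .
\end{equation}
Under $(\mathrm P_q)$ let $\mathfrak m=0$. Under $(\mathrm E_\gamma)$ let $\mathfrak m=\mathfrak m^+-\mathfrak m^-$ be the signed measure with mass $\E[\ell_j(A);L<A\le T]$ at $t_j$. Its total variation is at most $C\delta e^{5J}\le n^{-1/3}$. Define $\Pi_0$ and $\Pi_1$ by normalising
\[
\widetilde\Pi_0=(\text{unit mass at }1)+\mathfrak m^-,\qquad\widetilde\Pi_1=\P(A\in\cdot\,,A\le L)+\mathfrak m^+ .
\]
Both total masses tend to one. The unnormalised densities satisfy
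\[
\widetilde p_0-\widetilde p_1=\Big(\E[f(A);A>L]-\int f\,d\mathfrak m\Big)+\int(f_{\beta_0}-f)\,d\mathfrak m^- .
\]
By Lemmas \ref{lem:density} and \ref{lem:interpol} and by \eqref{tailA},
\begin{align*}
\|\widetilde p_0-\widetilde p_1\|&\le CT^{-3/2}\E[A^2;L<A\le T]+C\,\E[A^{1/2};A>T]+C\delta L\,\mathfrak m^-(\R)\\
&\le C\delta T^{1/2-a}+C\delta L\,\mathfrak m^-(\R)\le C\eps n^{-1/2}.
\end{align*}
The stable density is positive and of exact order $|y|^{-1-\beta}$ at infinity, and $\P(1/2\le A\le s_0)\to1$. Hence $\widetilde p_1(y)\ge c(1+|y|)^{-1-\beta}$, and
\[
\int\big(\sqrt{\widetilde p_0}-\sqrt{\widetilde p_1}\big)^2dy\le\int\frac{(\widetilde p_0-\widetilde p_1)^2}{\widetilde p_1}\,dy\le C\eps^2/n .
\]
Normalising two vectors of $L^2$ whose norms tend to one increases their distance by at most a bounded factor. This proves the Hellinger bound.

It remains to check the tails. Under $(\mathrm P_q)$, $\Pi_0$ is the unit mass at $1$. Since $\delta T^{q-1}=\eps$, \eqref{tailA} gives $\int t^q\,d\Pi_1\le s_0^q+C\eps+o(1)$, and $s_0^q+C\eps<B^q$ for small $\eps$. Uniform integrability yields $m_1\to1$. Under $(\mathrm E_\gamma)$ both measures live on $(0,L]$, converge weakly to the unit mass at $1$, and give mass $O(n^{-1/3})$ to $(s_0,L]$. Thus $m_\iota\to1$, which settles $\gamma=\infty$. For $\gamma<\infty$ we use $e^{L^\gamma}=n^{1/10}$ to get
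\[
\int\exp\big((t/(m_\iota B))^\gamma\big)\,\Pi_\iota(dt)\le\exp\big((s_0/B)^\gamma\big)+o(1)\le e.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:minimax}(b)}

The number $N$ is observed and carries information about the durations. We hide this information by a prior on the constant $\lambda$. Let $d=n/\log n$, and let $n/\lambda$ be uniform on $[n,n+d]$. Under hypothesis $\iota\in\{0,1\}$ the index is $\beta_\iota$, the law of $m_\iota\phi$ is $\Pi_\iota$, the $\phi_i$ are independent of $\lambda$, and
\[
X=\sigma S,\qquad\sigma=(nm_\iota/\lambda)^{1/\beta_\iota}n^{-1/\beta}.
\]
Both $\lambda$ and $\sigma$ tend to one uniformly, so every value of $\lambda$ gives a model in $\mathcal P$ for large $n$.

Put $U_i=n^{1/\beta}\Delta_iX$. For $i\ge2$ the pairs $(\phi_i,U_i)$ are i.i.d.\ and independent of $\lambda$, and $U_i$ has density $p_\iota$. The variable $U_1$ carries an extra factor $\lambda^{-1/\beta_\iota}\to1$. Removing it changes the joint law by $o(1)$ in total variation, since stable densities depend $L^1$-continuously on scale and index. Next, $N=j\ge1$ holds exactly when $s_j\le H<s_{j+1}$, where $s_j=\phi_2+\dots+\phi_j$ and $H=(n-\phi_1)/\lambda$. As $\phi_1=o_\P(d)$, another error of $o(1)$ lets us take $H$ uniform on $[n,n+d]$ and independent of all $(\phi_i,U_i)$.

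The variable $\phi_{j+1}$ has mean one and is independent of $U_1,\dots,U_j$. Hence, for every Borel set $E$,
\[
\P\big(N=j,\,(U_1,\dots,U_j)\in E\big)\ge\frac1d\Big(\int_Ep_\iota^{\otimes j}-\E\big[\phi_{j+1};\,s_j<n\text{ or }s_{j+1}>n+d\big]\Big).
\]
Consider the $d(1-o(1))$ integers $j$ with $n+d/\log n\le j\le n+d-d/\log n$. For some $q'\in(1,2]$ the $q'$th moment of $\phi$ is bounded, so $\E|s_j-j|\le Cn^{1/q'}$ by the von Bahr--Esseen inequality. By uniform integrability, the last expectation in the display tends to zero uniformly in these $j$.

By Lemma \ref{lem:mixtures}, the total variation distance between $p_0^{\otimes j}$ and $p_1^{\otimes j}$ is at most $C\eps$ for $j\le2n$. Summing over $j$, the two error probabilities of any test add up to at least $1-C\eps-o(1)$. For small $\eps$ this exceeds $2/3$. Since $|\beta_1-\beta_0|\ge\delta\ge c\eps r_n$, the claim follows. \qed

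\subsection{Proof of Theorem \ref{thm:stamps}}

\emph{Step 1: reductions.} By localisation we may assume that the process in Condition \ref{condS}(b) is bounded. We work on the $\F_0$-measurable event on which
\[
\sum_{i\le2Rn}\phi_i>Rn,\qquad\sum_{i\le2Rn+4}\phi_i\le3Rn,\qquad\max_{i\le2Rn+4}|\log\phi_i|\le C\log n .
\]
Its probability tends to one by Condition \ref{condS}(c). The $l$th block is $(t_l,t_{l+1}]$ with $t_l=\tau_{4l-4}$, and $\E_l$ now denotes conditioning on $\F_{t_l}$. We sum over all $l$ with $t_l\le1$, which adds one bounded term to $\Xi_n$. The length of block $l$ is at most $H_l=Rn^{-1}\sum_{i=4l-3}^{4l}\phi_i$. H\"older's inequality gives $\sum_lH_l^r\le Cn^{1-r}$ for $0<r\le1$, which is $o(\sqrt n)$ if $r>1/2$.

We will prove that, for each fixed $z\in\R$ and $b=\beta+z/\sqrt n$,
\begin{equation}\label{expansion}
\frac{\Xi_n(b)}{\sqrt n}=\zeta_n+\frac{z\log2}{4\beta}\int_0^1\frac{\vartheta_s\Phi'(\vartheta_s)}{\lambda_s}\,ds+o_\P(1),\qquad
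\zeta_n\tols\Big(\int_0^1\frac{v(\vartheta_s)}{4\lambda_s}\,ds\Big)^{1/2}\mathcal N,
\end{equation}
where $\zeta_n$ does not depend on $z$. We have $\Phi(t)=\E[e^{-t|\mathcal N|^\beta}]$, so $\Phi$ has bounded derivatives and $\Phi'<0$. As $\Xi_n$ is continuous and non-increasing, the expansion is then locally uniform in $z$, and the theorem follows by solving for the zero.

We use Le Cam's discretisation device. By Theorem \ref{thm:clt}, $n^{3/10}(\bar\beta_n-\beta)$ is tight, so with probability close to one $\bar\beta_n$ takes one of boundedly many values. It therefore suffices to prove \eqref{expansion} with $\bar\beta_n$ replaced by a deterministic $b_n=\beta+O(n^{-3/10})$, and with $\zeta_n$ not depending on $b_n$.

\emph{Step 2: drift, residual jumps and weights.} The step function
\[
\omega_j=d_j(\beta)^{-1}\big(h_{2j}^{-1}1_{I_{2j}}-h_{2j-1}^{-1}1_{I_{2j-1}}\big)
\]
is known at time $\tau_{2j-2}$ and satisfies $\int\omega_j\,ds=0$ and $\int|\omega_j|^\beta ds=1$. We have $W_j(b_n)=a_j\int\omega_j\,dX$ with $a_j=d_j(\beta)/d_j(b_n)$. The derivative $\partial_b\log d_j(b)$ is $O(\log n)$, and so are its derivatives with respect to $\log h_{2j-1}$ and $\log h_{2j}$. Hence $|a_j-1|\le C\eps_n$ with $\eps_n=n^{-3/10}\log n$.

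The weight $a_{2l-1}$ is $\F_{t_l}$-measurable. Let $a'_l$ be $a_{2l}$ with $\lambda_{\tau_{4l-3}}$ and $\lambda_{\tau_{4l-2}}$ replaced by $\lambda_{t_l}$. Then $a'_l$ is $\F_{t_l}$-measurable, $|a'_l-1|\le C\eps_n$ and $\E_l|a_{2l}-a'_l|\le C\eps_nH_l^{1/2}$. For $j\in\{2l-1,2l\}$, the identity $\int\omega_j\,ds=0$, the bounds \eqref{bounds} and H\"older's inequality give
\[
\E_l\Big|\int\omega_j\alpha_s\,ds\Big|\le CH_l^{3/2-1/\beta},\qquad\E_l\Big[\Big|\int\omega_j\,dY\Big|\wedge1\Big]\le CH_l^{1-\beta'/\beta}.
\]
Both exponents exceed $1/2$. Put $\bar W_j=\int\omega_j\sigma_-\,dS$, so that $\E[|\bar W_j|\mid\F_{\tau_{2j-2}}]\le C$ by Lemma \ref{lem:stable}(a). Since $G_b$ is bounded and Lipschitz,
\[
\Xi_n(b)=\sum_l\Gamma_l+o_\P(\sqrt n),\qquad\Gamma_l=G_b(a_{2l-1}\bar W_{2l-1},a'_l\bar W_{2l}).
\]

\emph{Step 3: conditional means.} Let $a,a'\in[0,2]$ be $\F_{t_l}$-measurable. Put $\omega=a\omega_{2l-1}+a'\omega_{2l}$ and $\kappa=a^\beta+a'^\beta=\int|\omega|^\beta ds$. For $x\in\R$,
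\[
\mathcal E_t=\exp\Big(ix\int_{t_l}^t\omega\sigma_-\,dS+|x|^\beta\int_{t_l}^t|\omega|^\beta\vartheta_s\,ds\Big),\qquad t\ge t_l,
\]
is a purely discontinuous martingale bounded by $e^{C|x|^\beta}$. Its jumps are at most $C(1+|x|)e^{C|x|^\beta}(|\bar\omega_s\Delta S_s|\wedge1)$, where $\bar\omega=\sum_l(\omega_{2l-1}+\omega_{2l})$. We have
\[
e^{ix(a\bar W_{2l-1}+a'\bar W_{2l})}=\mathcal E_{t_{l+1}}e^{-|x|^\beta(\kappa\vartheta_{t_l}+\mathcal J)},\qquad
\mathcal J=\int_{t_l}^{t_{l+1}}\Big(\kappa-\int_{t_l}^s|\omega_r|^\beta dr\Big)d\vartheta_s,
\]
by partial integration. By It\^o's formula $\vartheta$ has the form described in Condition \ref{condS}(a). Therefore
\[
\E_l[\mathcal J^2]\le CH_l,\qquad|\E_l[\mathcal E_{t_{l+1}}\mathcal J]|\le Ce^{C|x|^\beta}H_l+C\,\E_l\Big[\sum_s|\Delta\mathcal E_s\Delta\vartheta_s|\Big].
\]
Expand the last exponential to first order in $\mathcal J$, with remainder at most $|x|^{2\beta}\mathcal J^2$. Then integrate $x$ against the standard normal law, which is possible because $\beta<2$. This gives
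\[
\big|\E_l[\psi(a\bar W_{2l-1}+a'\bar W_{2l})]-\Phi(\kappa\vartheta_{t_l})\big|\le CH_l+C\,\E_l\Big[\sum_{t_l<s\le t_{l+1}}(|\bar\omega_s\Delta S_s|\wedge1)|\Delta\vartheta_s|\Big].
\]
The sum of these bounds is $o_\P(\sqrt n)$ by Lemma \ref{lem:stable}(b), applied with $\delta_n(s,y)=n^{-1/2}(|\bar\omega_sy|\wedge1)$. Up to this error, $\sum_l\E_l[\Gamma_l]$ equals
\[
\sum_l\Big(\Phi\big(2^{-\beta/b}(a_{2l-1}^\beta+a_l'^\beta)\vartheta_{t_l}\big)-\tfrac12\Phi(a_{2l-1}^\beta\vartheta_{t_l})-\tfrac12\Phi(a_l'^\beta\vartheta_{t_l})\Big).
\]
In the Taylor expansion around $\vartheta_{t_l}$ the terms linear in $a_{2l-1}^\beta-1$ and $a_l'^\beta-1$ cancel. So the $l$th summand is $\frac{z\log2}{\beta\sqrt n}\vartheta_{t_l}\Phi'(\vartheta_{t_l})+O(\eps_n^2)$, and $\eps_n^2=o(n^{-1/2})$. By \eqref{count}, $n^{-1/2}\sum_l\E_l[\Gamma_l]$ converges in probability to the second term in \eqref{expansion}.

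\emph{Step 4: the martingale part.} The variable $U_j=\int\omega_j\,dS$ has the law of $S_1$ and is independent of $\F_{\tau_{2j-2}}$. Hence $\Gamma_l^0=G_\beta(\sigma_{t_l}U_{2l-1},\sigma_{t_l}U_{2l})$ has conditional mean zero and conditional variance $v(\vartheta_{t_l})$. The difference $\Gamma_l-\Gamma_l^0$ is bounded, and Lemma \ref{lem:stable}(a) with Doob's inequality gives $\E_l|\Gamma_l-\Gamma_l^0|\le C(H_l^{1/2}+\eps_n)$. By orthogonality,
\[
n^{-1/2}\sum_l(\Gamma_l-\E_l[\Gamma_l])=\zeta_n+o_\P(1),\qquad\zeta_n:=n^{-1/2}\sum_l\Gamma_l^0 .
\]
Finally, use the martingales $\mathcal E$ with $\sigma$ frozen at $\sigma_{t_l}$, so that $\mathcal J=0$, and integrate over $x$ as before. This represents $\Gamma_l^0$ as $\int_{t_l}^{t_{l+1}}\!\int\delta\,d\widetilde\mu$ with a predictable integrand satisfying $|\delta(s,y)|\le C(|\bar\omega_sy|\wedge1)$. The bracket $\int_{t_l}^{t_{l+1}}\!\int\delta^2\,dF\,ds$ is bounded and has conditional mean $v(\vartheta_{t_l})$. By \eqref{count}, for $t\le1$,
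\[
\frac1n\int_0^t\!\!\int\delta^2\,dF\,ds=\frac1n\sum_{t_l\le t}v(\vartheta_{t_l})+o_\P(1)\pn\int_0^t\frac{v(\vartheta_s)}{4\lambda_s}\,ds .
\]
The part of the last block beyond time $1$ contributes $O_\P(n^{-1/2})$ to $\zeta_n$. Lemma \ref{lem:stable}(c) now gives the stable convergence in \eqref{expansion}. \qed

\begin{thebibliography}{99}
\bibitem[A\"it-Sahalia and Jacod(2009)]{AJ09} A\"it-Sahalia, Y. and J. Jacod (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} 37, 2202--2244.
\bibitem[A\"it-Sahalia and Mykland(2003)]{AM03} A\"it-Sahalia, Y. and P. A. Mykland (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. \emph{Econometrica} 71, 483--549.
\bibitem[Belomestny and Panov(2013)]{BP13} Belomestny, D. and V. Panov (2013). Estimation of the activity of jumps in time-changed L\'evy models. \emph{Electron. J. Stat.} 7, 2970--3003.
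\bibitem[Brouste and Masuda(2018)]{BM18} Brouste, A. and H. Masuda (2018). Efficient estimation of stable L\'evy process with symmetric jumps. \emph{Stat. Inference Stoch. Process.} 21, 289--307.
\bibitem[Bull(2016)]{Bull16} Bull, A. D. (2016). Near-optimal estimation of jump activity in semimartingales. \emph{Ann. Statist.} 44, 58--86.
\bibitem[Hall and Welsh(1984)]{HW84} Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\bibitem[Hayashi et~al.(2011)]{HJY11} Hayashi, T., J. Jacod and N. Yoshida (2011). Irregular sampling and central limit theorems for power variations: the continuous case. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47, 1197--1218.
\bibitem[Jacod and Protter(2012)]{JP12} Jacod, J. and P. Protter (2012). \emph{Discretization of Processes}. Springer.
\bibitem[Jacod and Shiryaev(2003)]{JS03} Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
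\bibitem[Jacod and Todorov(2018)]{JT18} Jacod, J. and V. Todorov (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. \emph{Ann. Appl. Probab.} 28, 511--576.
\bibitem[Kolokolov(2022)]{Kol22} Kolokolov, A. (2022). Estimating jump activity using multipower variation. \emph{J. Bus. Econom. Statist.} 40, 128--140.
\bibitem[Mies(2020)]{Mies20} Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14, 4165--4206.
\bibitem[Politis and Romano(1999)]{PR99} Politis, D. N. and J. P. Romano (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.} 68, 1--25.
\bibitem[Polyanskiy and Wu(2019)]{PW19} Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
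\bibitem[Samorodnitsky and Taqqu(1994)]{ST94} Samorodnitsky, G. and M. S. Taqqu (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall.
\bibitem[Theopold and Vetter(2022)]{TV22} Theopold, A. and M. Vetter (2022). On the estimation of the jump activity index in the case of random observation times. arXiv:2206.11593.
\bibitem[Todorov(2013)]{Tod13} Todorov, V. (2013). Power variation from second order differences for pure jump semimartingales. \emph{Stochastic Process. Appl.} 123, 2829--2850.
\bibitem[Todorov(2015)]{Tod15} Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. \emph{Ann. Statist.} 43, 1831--1864.
\bibitem[Todorov and Tauchen(2011)]{TT11} Todorov, V. and G. Tauchen (2011). Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21, 546--588.
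\end{thebibliography}

\end{document}
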